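# Coevolution without dominant agents: genetic algorithms with shared fitness and polylogarithmic population size reach approximate equilibria of arbitrary zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study genetic algorithms with proportional selection whose creatures are the $N$ strategies of an arbitrary symmetric zero-sum game with payoffs in $[-1,1]$. Only games within the current population are evaluated, and no archive is kept. The main result concerns fitness sharing among neutrally labeled clones, with parent-independent mutation and no crossover. Under an explicit periodic scaling schedule and from any initial state, a population of size polynomial in $\varepsilon^{-1}\log N$ is an $\varepsilon$-equilibrium in all but a small fraction of the generations. For the same mutation operator and no crossover, the usual scalings of the unshared average payoff require a population size of order at least $\sqrt N$. In that setting, and for $N^{-1/16}\le\varepsilon\le1/200$, the least population size attainable with any fitness function is $\Theta(\varepsilon^{-2}\log^2N)$. It is attained by a second, randomized fitness function, which also works with polylogarithmic population size under multiple-spot mutation and a constant crossover rate.

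*Keywords:* Coevolution; Scaled genetic algorithms; Fitness sharing; Genetic drift; Mixed Nash equilibrium; Critical population size

## 0. Introduction

This work extends the convergence theory of Schmitt [21] to coevolutionary problems that have no best creature. It is shown in [21] that a scaled genetic algorithm with a population only slightly larger than the genome length converges to global optima. The fitness may depend upon the population. This responds to De Jong's request, reported in [21], for convergence theorems on "arms races". However, [21] and its multi-species version [20] suppose that certain agents are strictly superior in every population containing them.

Rock–paper–scissors has no such agent. The solution of a general game is a mixed strategy, which the population has to represent as a whole. A population of size polynomial in the genome length contains a vanishing fraction of the $N$ possible creatures, and a creature that is lost may take a time of order $N$ to reappear. We ask whether such a population can nevertheless find and keep an approximate solution of every zero-sum game. We obtain the following results, where *uniform mutation* replaces a creature by a random one.

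1. With fitness sharing among labeled clones, uniform mutation and no crossover, a scaled genetic algorithm with population size $O((\varepsilon^{-1}\log N)^{25})$ reaches an $\varepsilon$-equilibrium of every symmetric zero-sum game, with high probability, after $N^{O(1/\varepsilon)}$ generations. If the schedule is repeated, then most generations are $\varepsilon$-equilibria (Theorem 3.4.1, Corollary 3.4.2).
2. With uniform mutation and no crossover, linear, exponential and power-law scaling (exponent at least 1) of the unshared average payoff require population size $\Omega(\sqrt N)$, whatever the schedules (Theorem 4.1.1).
3. With uniform mutation and no crossover, every fitness function requires population size $\Omega(\varepsilon^{-2}\log^2N)$, provided that $N^{-1/16}\le\varepsilon\le1/200$ (Theorem 4.2.2).
4. A fitness function built from a fixed random hash function attains this bound in a time nearly linear in $N$. It also works, with polylogarithmic population size and a longer running time, for the multiple-spot mutation and regular crossover of [21], without annealing (Theorem 4.3.3).

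All algorithms considered have the form shown in Table 1.

**Table 1**

| Step | Operation |
|---|---|
| 0 | Choose a population $p_0$ of $s$ creatures and set $t=1$. |
| 1 | Apply crossover, if any, to $p_{t-1}$. |
| 2 | Apply mutation and call the result $q_t$. |
| 3 | Draw $p_t$ from $q_t$ by proportional selection with fitness $f_t$. |
| 4 | Increase $t$ and return to step 1. |

Let us compare with earlier work. Approximate equilibria with support $O(\varepsilon^{-2}\log N)$ exist by results of Althöfer [1] and Lipton and Young [14]. Grigoriadis and Khachiyan [11] compute them by maintaining a weight for each of the $N$ strategies. In coevolution and self-play, forgetting is usually countered by an archive, such as the hall of fame [19], the Nash memory [6] or the strategy set of the double oracle method [17]. The known general guarantees for such methods allow the archive to grow with the whole strategy set.

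Among analyses without an archive, Lehre [13] treats a particular bilinear game. Benford and Lehre [2] treat impartial games, in which a pure winning strategy exists. Closest to our main result is the theorem of Brandl and Brandt [3]. Their urn process with uniform mutation spends most of its time near an equilibrium of a symmetric zero-sum game. There the game is fixed, and the urn is taken large enough to follow a differential equation for the frequencies of all strategies. We know of no earlier result for a selection–mutation process on arbitrary zero-sum games in which the population is polylogarithmic in $N$.

The mechanism behind our main result is genetic drift. Under sharing, the expected size of a clone is an affine function of its payoff, so its chance of being lost in one generation is exponential in that payoff. Drift therefore supplies Boltzmann weights, and the rest points of the process are the logit equilibria of McKelvey and Palfrey [16]. The scaling moves the population slowly along the curve of these rest points.

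Annealing of this kind is known for mean-field Langevin dynamics [15]. Seo et al. [22] prove local stability of the associated particle systems over exponentially long times, with constants that depend upon the game. Our difficulty is to obtain constants that are polynomial in $\log N$ for every game, although the lifetimes of clones differ by powers of $N$. Lemma 3.2.1 shows that only the logarithm of this ratio of time scales enters the linear response. A comparison with two non-interacting populations then controls the nonlinear terms.

## 1. Notation and preliminaries

### 1.1. Symbols and keywords

1.2: $|\rho|$, $\odot$, $\mathbf 1$. 1.3: $\mathscr C$, $N$, $A$, $\operatorname{ex}$, $\mathscr T$, $\|\cdot\|_A$. 2.1: uniform mutation, label, clone. 2.2: admissible mixing. 2.3: stake $g_t$. 3: $b$, $\lambda$, $k$, $\beta_t$, $\eta$, $\zeta$, $E_\beta$. 3.1: $\rho^\beta$. 3.2: $R$, $D$, $K$, $B$. 4.3: niche fitness.

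### 1.2. Vectors and matrices

For a vector $\rho$, let $|\rho|$ be the sum of its entries. Functions and inequalities apply to vectors coordinatewise, and $\odot$ is the coordinatewise product. The identity matrix is $\mathbf 1$. For a matrix $X$, let $\|X\|_1$ be its operator norm on $\ell^1$, so that $\|hX\|_\infty\le\|h\|_\infty\|X\|_1$ for a row vector $h$. Logarithms are natural, and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 1.3. Creatures, populations and games

Let $\mathscr C$ be the set of words of length $\ell$ over an alphabet of size $\alpha$, and let $N=\alpha^\ell\ge2$. A population $p$ is an $s$-tuple of creatures. We write $\operatorname{set}(p)$ for the set of its members, $\#(c,p)$ for the number of copies of $c$, and $x_p$ for its empirical distribution on $\mathscr C$.

A *game* is a matrix $A\in[-1,1]^{\mathscr C\times\mathscr C}$ with $A(c,c')=-A(c',c)$. Thus $\langle v,Av\rangle=0$ for every real vector $v$. The *exploitability* of a probability vector $x$ is
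$$\operatorname{ex}(x)=\max_{c\in\mathscr C}(Ax)(c)\ge0.$$
It vanishes exactly at the Nash equilibrium strategies. We put $\operatorname{ex}(p)=\operatorname{ex}(x_p)$, and call $x$ or $p$ an *$\varepsilon$-equilibrium* if its exploitability is at most $\varepsilon$. Throughout, $0<\varepsilon\le1$.

A non-symmetric zero-sum game $U$ with payoffs in $[-1,1]$ is included by letting a creature encode a row and a column, with $A((i,j),(i',j'))=(U(i,j')-U(i',j))/2$. The exploitability is then half the duality gap.

Let $\mathscr T$ consist of the rows of $A$ and the all-ones row, and put $\|v\|_A=\max_{h\in\mathscr T}|hv|\le\|v\|_1$.

### 1.4. Tail estimates

Let $M$ be a martingale starting at $0$, with increments of modulus at most $a$ and sum of conditional variances at most $V$. Freedman's inequality [7] states that
$$\Pr(|M_n|\ge y)\le2\exp\bigl(-y^2/(2V+2ay/3)\bigr).\tag{1}$$
If $p$ consists of $s$ independent draws from $x$, then Hoeffding's inequality and a union bound give
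$$\Pr(\operatorname{ex}(p)>\operatorname{ex}(x)+y)\le Ne^{-sy^2/2}.\tag{2}$$

## 2. The genetic operators

### 2.1. Mutation

*Uniform mutation* with rate $\mu$ replaces each creature, independently with probability $\mu$, by a uniformly distributed element of $\mathscr C$. These are the random immigrants of [10].

*Multiple-spot mutation* [21, Definition 2.2.1] changes each letter independently with probability $\mu<1/2$. A changed letter becomes any prescribed other letter with probability at least $\mu_0/(\alpha-1)$, where $\mu_0\in(0,1]$ is a parameter.

In Sections 2.3 and 3, a creature carries a neutral *label* in addition to its genome, and every mutant receives a new label. Labels are inherited and do not affect payoffs. There, $\operatorname{set}(p)$ and $\#(c,p)$ refer to labeled creatures, and the elements of $\operatorname{set}(p)$ are called *clones*. Several clones may have the same genome. Remark 3.4.3 shows that a short string of neutral bits can serve as the label.

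### 2.2. Crossover and admissible mixing

*Regular crossover* with rate $\chi$ pairs the creatures consecutively. Each pair is recombined independently with probability $\chi$, by one-cutpoint, two-cutpoint or uniform crossover [21, Section 2.4]. Steps 1 and 2 of Table 1 together are called *mixing*.

**Definition 2.2.1** (admissible mixing). Let $s$ be even. A mixing operation is *$(\theta,\gamma)$-admissible* if the following hold.

1. There are $s/2$ independent events, independent of the input population and of probability at least $\theta$ each, such that on the $i$th event the creature in position $2i$ is unchanged.
2. For every input population and every $c\in\mathscr C$, the output contains $c$ with probability at least $\gamma$.

Regular crossover with $0\le\chi\le1/2$, followed by uniform mutation with $\mu=1/2$, is $(1/4,1/(2N))$-admissible. If it is followed by multiple-spot mutation with $\mu=1/(2\ell)$, $\ell\ge2$, then it is $(1/4,(\mu_0/(2\ell\alpha))^\ell)$-admissible.

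### 2.3. Selection and scaled fitness sharing

Proportional selection draws the $s$ members of $p_t$ independently. Each draw yields $c\in\operatorname{set}(q_t)$ with probability proportional to $\#(c,q_t)f_t(c,q_t)$.

**Definition 2.3.1** (scaled fitness sharing). Let $g_t\ge0$. For a population $q$ with $m$ clones, put
$$f_t(c,q)=\frac1{\#(c,q)}\max\Bigl\{0,\ \frac1m+g_t\sum_{c'\in\operatorname{set}(q)}A(c,c')\Bigr\}.\tag{3}$$

Thus a unit resource is divided equally among the clones, and any two clones play once for the *stake* $g_t$. Each clone shares the proceeds among its members, in the manner of Goldberg and Richardson [9]. By antisymmetry, the second entries of the maximum sum to $1$ over the clones. If they are all nonnegative, then they are the selection probabilities of the clones.

## 3. Convergence of the scaled genetic algorithm

In this section we use fitness (3), uniform mutation and no crossover. Let $b$ be an integer with
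$$b\ge\max\{b_0,\ 2\varepsilon^{-1}\log N\},\tag{4}$$
where $b_0$ is a sufficiently large absolute constant. The parameters of the algorithm are
$$\begin{gathered}\lambda=20b,\qquad k=b^{24},\qquad s=\lambda k,\qquad\mu=e^{-\lambda}/\lambda,\\ g_t=\frac{\beta_t}{sk},\qquad\beta_t=\min\bigl\{b,\max\{0,\ te^{-23b}-1\}\bigr\}.\end{gathered}\tag{5}$$
For the proofs, we also put
$$\eta=b^{-6},\quad\zeta=b^{-11},\quad W=\lceil e^{22b}\rceil,\quad t_1=\lfloor e^{23b}\rfloor,\quad T=\lfloor e^{30b}\rfloor.$$
Then $\beta_t=0$ for $t\le t_1$, and $\beta_t=b$ for $t\ge e^{24b}$.

Let $k\rho_t(c)$ be the number of clones in $q_t$ with genome $c$, and define
$$E_\beta(\rho)=\lambda/|\rho|+\beta A\rho.$$
If $1/2\le|\rho_t|\le2$, then $8b\le E_{\beta_t}(\rho_t)\le42b$. In that case a clone with genome $c$ has selection probability $E_{\beta_t}(\rho_t)(c)/s$. It is absent from $q_{t+1}$ with probability
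$$\delta_t(c)=\Bigl(1-\frac{(1-\mu)E_{\beta_t}(\rho_t)(c)}s\Bigr)^s=\exp\bigl(-E_{\beta_t}(\rho_t)(c)+O(b/k)\bigr).\tag{6}$$
The expected number of new clones with genome $c$ is $s\mu/N=ke^{-\lambda}/N$ per generation.

### 3.1. The balance between mutation and drift

Up to the error in (6), births and losses balance when $\rho\odot e^{-E_\beta(\rho)}=e^{-\lambda}/N$.

**Lemma 3.1.1.** *There are positive vectors $\rho^\beta$, $0\le\beta\le b$, which satisfy*
$$\log(N\rho^\beta)=E_\beta(\rho^\beta)-\lambda\tag{7}$$
*and have the following properties.*

1. *$40/41\le|\rho^\beta|\le1$, and $\rho^0$ is the uniform distribution.*
2. *$\beta A\rho^\beta\le\log N$ and $19b\le E_\beta(\rho^\beta)\le21b$.*
3. *$\|\rho^\beta-\rho^{\beta'}\|_1\le|\beta-\beta'|$ and $\|\log\rho^\beta-\log\rho^{\beta'}\|_\infty=O(b|\beta-\beta'|)$.*

**Proof.** For a probability vector $x$, let $H(x)=\langle x,\log(Nx)\rangle\in[0,\log N]$. Define $r(x)$ by
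$$\lambda/r-\lambda-\log r=H(x).$$
The left side is strictly decreasing, vanishes at $1$, and is at least $b/2\ge\log N$ at $40/41$. Hence $r(x)\in[40/41,1]$ is well defined and continuous.

By Brouwer's theorem, some $x$ is proportional to $\exp(\beta r(x)Ax)$. Then $\log(Nx)-\beta r(x)Ax$ is a constant vector, and pairing with $x$ shows that the constant is $H(x)$. Thus $\rho^\beta=r(x)x$ satisfies (7) and statement (1).

Next, $\beta A\rho^\beta=\log(Nx)-H(x)\le\log N$. The definition of $E_\beta$ gives $E_\beta(\rho^\beta)\ge\lambda-b$, and (7) gives $E_\beta(\rho^\beta)\le\lambda+\log N$. This shows statement (2).

Finally, let $\rho=\rho^\beta$, $\rho'=\rho^{\beta'}$ and $v=\rho-\rho'$. By (7) and antisymmetry,
$$\langle v,\log\rho-\log\rho'\rangle=\lambda(|\rho|-|\rho'|)\Bigl(\frac1{|\rho|}-\frac1{|\rho'|}\Bigr)+(\beta-\beta')\langle v,A\rho'\rangle\le|\beta-\beta'|\,\|v\|_1.$$
The left side is at least $2\sum_cv(c)^2/(\rho(c)+\rho'(c))$, because the logarithmic mean is at most the arithmetic mean. By the Cauchy–Schwarz inequality, this is at least $\|v\|_1^2$. The first part of statement (3) follows, and (7) then yields the second. □

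### 3.2. The linear response on all time scales

Fix $\beta\in[0,b]$. Let $d=\exp(-E_\beta(\rho^\beta))$ and define
$$R=\operatorname{diag}(\rho^\beta),\quad D=\operatorname{diag}(d),\quad K(c,c')=\beta A(c,c')-\lambda|\rho^\beta|^{-2},\quad B=D(\mathbf 1-RK).$$
The entries of $d$ lie in $[d_-,e^{-19b}]$, where $d_-=e^{-21b}$. The entries of $K$ have modulus at most $\kappa=23b$. For $\|v\|_A\le2\eta$, we have
$$E_\beta(\rho^\beta+v)=E_\beta(\rho^\beta)+Kv+O(b\eta^2),\qquad\|Kv\|_\infty\le\kappa\|v\|_A.\tag{8}$$
The matrix $-B$ is the linearized drift at $\rho^\beta$. Its rates range over exponentially different scales, but the bounds in the next lemma are polynomial in $b$.

**Lemma 3.2.1.** *Uniformly in the game and in $\beta$, we have*

1. $\sum_{u=0}^\infty\|e^{-uB}D\|_1=O(b^3)$,
2. $\sup_{u\ge0}\|e^{-uB}\|_1=O(b^4)$,
3. $\|e^{-WB}\|_1\le e^{-b}$.

**Proof.** Consider $z\in\mathbf C$ with
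$$\operatorname{Re}z\ge-d_-/4-|\operatorname{Im}z|/(4\kappa).\tag{9}$$
Put $\Delta=zD^{-1}+\mathbf 1$ and $X=\Delta-R^{1/2}KR^{1/2}$. For a complex vector $w$ with $\|w\|_2=1$, we have $\langle w,Xw\rangle=za+1-\omega$, where
$$a=\langle w,D^{-1}w\rangle\in(0,1/d_-],\qquad\omega=\langle w,R^{1/2}KR^{1/2}w\rangle.$$
Antisymmetry of $A$ gives $\operatorname{Re}\omega\le0$, and $\|R^{1/2}w\|_1\le1$ gives $|\omega|\le\kappa$. Therefore
$$\operatorname{Re}\langle w,Xw\rangle+\frac{|\operatorname{Im}\langle w,Xw\rangle|}{4\kappa}\ge\Bigl(\frac34-\frac{a|\operatorname{Im}z|}{4\kappa}\Bigr)+\frac{a|\operatorname{Im}z|-\kappa}{4\kappa}=\frac12.$$
Hence $X$ is invertible, and its inverse has Euclidean operator norm at most $3$. The same computation with $\omega=0$ shows that the diagonal entries of $\Delta^{-1}$ have modulus at most $3$.

Since $\Delta-RK=R^{1/2}XR^{-1/2}$, we obtain
$$(z\mathbf 1+B)^{-1}D=(\Delta-RK)^{-1}=\Delta^{-1}+R^{1/2}X^{-1}R^{1/2}K\Delta^{-1}.$$
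The map $R^{1/2}K:\ell^1\to\ell^2$ has norm at most $\kappa$, and $R^{1/2}:\ell^2\to\ell^1$ has norm at most $1$. Thus $\|(z\mathbf 1+B)^{-1}D\|_1\le12\kappa$ throughout the region (9).

Let $\Gamma$ be the boundary of this region, oriented upwards. The spectrum of $-B$ lies to its left. For $u>0$, it follows that
$$\begin{aligned}\|e^{-uB}D\|_1&=\Bigl\|\frac1{2\pi i}\int_\Gamma e^{uz}(z\mathbf 1+B)^{-1}D\,dz\Bigr\|_1\\&=O\Bigl(\kappa e^{-ud_-/4}\int_{\mathbf R}e^{-u|y|/(4\kappa)}dy\Bigr)=O\bigl(\kappa^2u^{-1}e^{-ud_-/4}\bigr).\end{aligned}\tag{10}$$
For $u\le u_0=e^{18b}$, we have $\|uB\|_1\le1$, so that $\|e^{-uB}D\|_1\le3e^{-19b}$. By (10), the values $u>u_0$ contribute $O(\kappa^2\log(1/(u_0d_-)))=O(b^3)$ to the sum. This proves statement (1), and likewise the corresponding bound for the integral over $u\ge0$.

Statement (2) follows from $\|RK\|_1\le\kappa$ and
$$e^{-uB}=\mathbf 1-\int_0^ue^{-u'B}D(\mathbf 1-RK)\,du'.$$
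Statement (3) follows from (10), since $\|D^{-1}\|_1\le1/d_-$ and $Wd_-\ge e^b$. □

### 3.3. Loss of memory of the initial population

**Lemma 3.3.1.** *With probability $1-O(b^{-2})$, the population $q_{t_1}$ contains no clone of $q_1$, and its number $m$ of clones satisfies $|m/k-1|\le\zeta$. On this event, given $q_1$ and the genealogy up to time $t_1$, the genomes of these clones are independent and uniformly distributed.*

**Proof.** The genealogy records which positions are copied and which mutate. While the stake is zero, it is independent of the genomes of the mutants. This shows the last claim.

Let $m_t$ be the number of clones in $q_t$. For real $m\ge1$, put $a(m)=(1-(1-\mu)/m)^s$ and $\psi(m)=ma(m)$. The number $m_{t+1}$ is a sum of indicators, one for the survival of each clone and one for mutation in each position. Any two of them have nonpositive covariance. Hence, for $t<t_1$,
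$$\mathbb E(m_{t+1}\mid q_t)=m_t-\psi(m_t)+s\mu,\qquad\operatorname{Var}(m_{t+1}\mid q_t)\le\psi(m_t)+s\mu.$$

The function $a$ is increasing. With $y=(1-\mu)/m$, we have $\psi'(m)=(1-y)^s+sy(1-y)^{s-1}\le1$. Define $k'$ by $\psi(k')=s\mu$. Since $\psi(k)=s\mu(1+O(b/k))$, we have $k'=k+O(b)$.

Let $z_t=m_t-k'$. Then $\psi(m_t)-s\mu=\vartheta z_t$ for some $\vartheta\in[a(k'),1]$, and
$$\mathbb E(z_{t+1}^2\mid q_t)\le(1-\vartheta)z_t^2+\vartheta z_t+2s\mu\le(1-a(k')/2)z_t^2+3s\mu.$$
For the last step, note that $z_t\le z_t^2/2$ unless $0<z_t<2$, and in that case $\psi(m_t)\le2s\mu$.

As $a(k')=s\mu/k'$, we obtain $\mathbb Ez_t^2\le7k$ for $e^{21b}\le t\le t_1$. Call $t$ *regular* if $|m_t/k-1|\le\zeta$. By Chebyshev's inequality, each $t$ in this range is regular with probability $1-O(b^{-2})$. By Markov's inequality, at least $e^{22b}$ times before $t_1$ are regular with probability $1-O(b^{-2})$.

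At a regular time, each clone is lost with conditional probability at least $e^{-21b}$. The probability that some clone of $q_1$ survives $e^{22b}$ regular times is therefore at most $s\exp(-e^b)$. □

### 3.4. Convergence to approximate equilibria

**Theorem 3.4.1** (Convergence to approximate equilibria). *Suppose that the genetic algorithm uses scaled fitness sharing (3) among labeled clones, uniform mutation and no crossover. Let the parameters satisfy (4) and (5), so that $s=20b^{25}$. Then, for every game $A$ and every initial population,*
$$\Pr\bigl(\operatorname{ex}(p_t)\le\varepsilon\ \text{ for all }t\text{ with }e^{24b}\le t\le e^{30b}\bigr)\ge1-1/b.$$

**Proof.** We condition on $q_1$ and on a genealogy for which the event of Lemma 3.3.1 occurs. Write $\rho_t^*=\rho^{\beta_t}$ and $d_t=\exp(-E_{\beta_t}(\rho_t^*))$. Let
$$\tau=\min\{t\ge t_1:\ \|\rho_t-\rho_t^*\|_A>\eta\}.$$
Parts 1–4 show that $\Pr(\tau\le T)\le e^{-b}$. By (6) and (8), with $\nu=30b\eta$,
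$$(1-\nu)d_t\le\delta_t\le(1+\nu)d_t\qquad(t_1\le t<\tau).\tag{11}$$

*Part 1: Reduction to independent losses and births.* The sets $\operatorname{set}(q_t)$ form a Markov chain. A step is determined by the events "a given clone is lost" and "a given position mutates", together with independent uniform genomes for the mutants. Before $\tau$, the probabilities of these events have sum $P\le5ke^{-19b}$.

Two of these events occur together with at most twice the product of their probabilities. For two losses, this follows from $(1-y-y')^s\le(1-y)^s(1-y')^s$. For a loss and a mutation, it follows from $\mu(1-y)^{s-1}\le2\mu(1-y)^s$. Here $y,y'\le1/2$ are the probabilities that a position receives an unmutated copy of the clone in question. Two mutations are independent.

Consequently, two or more events occur with probability at most $P^2$. An event of probability $\pi$ occurs alone with probability between $\pi(1-2P)$ and $\pi$. The same bounds hold for independent events with the same probabilities. The two joint laws therefore differ by $O(P^2)$ in total variation.

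By coupling step by step until $\min\{\tau,T\}$, we may assume in Parts 2–4 that all losses and births in a generation are conditionally independent. This changes $\Pr(\tau\le T)$ by $O(k^2e^{-8b})$.

*Part 2: Comparison with non-interacting populations.* Give each clone an independent uniform variable in $[0,1]$ for each time $t$. Remove a clone with genome $c$ if its variable is at most $\delta_t(c)$. Using the same clones at time $t_1$, the same births and the same variables, define processes $\rho_t^+$ and $\rho_t^-$ with the deterministic thresholds $(1-\nu)d_t(c)$ and $(1+\nu)d_t(c)$, respectively. By (11),
$$\rho_t^-\le\rho_t\le\rho_t^+\qquad(t_1\le t\le\tau).\tag{12}$$

By (7), the means $\bar\rho_t^\pm$ satisfy
$$\bar\rho_{t+1}^\pm=\bigl(1-(1\mp\nu)d_t\bigr)\odot\bar\rho_t^\pm+d_t\odot\rho_t^*.$$
We claim that
$$(1-3\nu)\rho_t^*\le\bar\rho_t^-\le\bar\rho_t^+\le(1+3\nu)\rho_t^*.\tag{13}$$
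This holds at $t_1$, where $\bar\rho^\pm_{t_1}=(m/k)\rho^0$. If it holds at $t$, then the recursion gives
$$\bar\rho_{t+1}^+\le(1+3\nu-\nu d_t)\odot\rho_t^*,\qquad\bar\rho_{t+1}^-\ge(1-3\nu+\nu d_t)\odot\rho_t^*.$$
By Lemma 3.1.1.3, $\log\rho_t^*$ changes by $O(be^{-23b})=o(\nu d_-)$ in one step. Hence (13) follows by induction.

For a deterministic row vector $\varphi$, the quantity $k\varphi\rho_t^\pm$ is a sum of independent variables, one for each initial clone and one for each possible birth. They are bounded by $\|\varphi\|_\infty$, and by (13) their second moments sum to at most $2k\|\varphi\|_\infty^2$. Since $k\zeta^2=b^2$, inequality (1) shows that
$$|\varphi(\rho_t^\pm-\bar\rho_t^\pm)|\le\zeta\|\varphi\|_\infty\tag{14}$$
except with probability $2e^{-b^2/5}$.

*Part 3: Expansion around the current rest point.* Fix $t\in[t_1,T]$ and $h\in\mathscr T$, and let $t_0=\max\{t_1,t-W\}$. Take $d,R,D,K,B$ at the parameter $\beta_t$. For $t_0\le u\le t$, put
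$$v_u=\rho_u-\rho_t^*,\qquad h_u=he^{-(t-u)B}.$$
The $h_u$ are deterministic. By Lemma 3.2.1,
$$\sum_u\|h_uD\|_\infty=O(b^3),\qquad\|h_u\|_\infty=O(b^4).\tag{15}$$

We have $|\beta_u-\beta_t|\le2e^{-b}$. Thus, for $u<\tau$, we have $\|v_u\|_A\le2\eta$ and $\|v_u\|_1\le3$. By (6) and (8),
$$\|Kv_u\|_\infty=O(b^{-5}),\qquad\delta_u=d\odot\bigl(1-Kv_u+O(b^{-10})\bigr).$$
The conditional mean of $v_{u+1}-v_u$ is $d\odot\rho_t^*-\delta_u\odot\rho_u$. Moreover, $\|D^{-1}(\mathbf 1-B-e^{-B})\|_1=O(b^2e^{-19b})$. Substituting $\rho_u=\rho_t^*+v_u$, we obtain
$$v_{u+1}=e^{-B}v_u+D(v_u\odot Kv_u+\omega_u)+\xi_u,$$
where $\|\omega_u\|_1=O(b^{-10})$ and $\xi_u$ is a martingale difference. On the event $t\le\tau$, iteration and (15) yield
$$hv_t=h_{t_0}v_{t_0}+\sum_{u=t_0}^{t-1}h_{u+1}D(v_u\odot Kv_u)+\sum_{u=t_0}^{t-1}h_{u+1}\xi_u+O(b^{-7}).\tag{16}$$

*Part 4a: The initial term.* If $t_0>t_1$, then $|h_{t_0}v_{t_0}|\le3e^{-b}$ by Lemma 3.2.1.3. If $t_0=t_1$, then $\rho_{t_0}=\rho_{t_0}^-$ and $\|\bar\rho_{t_0}^--\rho_t^*\|_1\le\zeta+2e^{-b}$. In that case, (14) with $\varphi=h_{t_0}$ bounds the term by $O(b^4\zeta)=O(b^{-7})$.

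*Part 4b: The quadratic term.* The vector $v_u$ need not be small in $\ell^1$, since most genomes may be absent from the population. We therefore split it as
$$v_u=y_u+w_u,\qquad y_u=\rho_u^--\bar\rho_u^-.$$
By (12), (13), and (14) for the all-ones row,
$$\|w_u\|_1\le|\rho_u^+|-|\rho_u^-|+\|\bar\rho_u^--\rho_t^*\|_1=O(b^{-5}).$$
Put $\varphi=h_{u+1}D$. Then $|\varphi(w_u\odot Kv_u)|=O(b^{-10})\|\varphi\|_\infty$.

For the other summand, we apply (14) to the $N$ deterministic vectors $c\mapsto\varphi(c)K(c,c')$ and get
$$|\varphi(y_u\odot Kv_u)|\le\|v_u\|_1\max_{c'}\Bigl|\sum_c\varphi(c)K(c,c')y_u(c)\Bigr|\le3\kappa\zeta\|\varphi\|_\infty=O(b^{-10})\|\varphi\|_\infty.$$
By (15), the first sum in (16) is $O(b^{-7})$.

*Part 4c: The martingale term.* Stop the second sum in (16) at $\tau$, and reveal the losses and births of each generation one at a time. The increments are $O(b^4/k)=O(b^{-20})$. The conditional variances belonging to generation $u$ sum to at most
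$$k^{-1}\sum_c\bigl(\delta_u(c)\rho_u(c)+d(c)\rho_t^*(c)\bigr)h_{u+1}(c)^2=O\bigl(k^{-1}\|h_{u+1}D\|_\infty\|h_{u+1}\|_\infty\bigr).$$
By (15), their total is $O(b^{-17})$. By (1), the stopped sum has modulus at most $b^{-7}$, except with probability $e^{-\Omega(b^3)}$.

*Part 4d: The exit time.* As $t,u,h,c'$ vary, Parts 4a–4c use $e^{O(b)}$ tail estimates. Each fails with probability $e^{-\Omega(b^2)}$. If all of them hold, then (16) gives
$$\|\rho_t-\rho_t^*\|_A=O(b^{-7})<\eta\qquad\text{for }t_1\le t\le\min\{\tau,T\}.$$
This forces $\tau>T$. Together with Part 1, we obtain $\Pr(\tau\le T)\le e^{-b}$ for the genetic algorithm itself.

*Part 5: Exploitability.* Let $e^{24b}\le t\le T$ and $t<\tau$. Put $\pi=A\rho_t$ and $\varepsilon'=b^{-1}\log N+\eta$. By Lemma 3.1.1.2, we have $\pi\le\varepsilon'$. Since $\langle\rho_t,\pi\rangle=0$, it follows that $\|\rho_t\odot\pi\|_1\le2|\rho_t|\varepsilon'$.

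The genomes in $p_t$ are drawn independently from
$$x=\frac ks\,\rho_t\odot E_b(\rho_t)=\frac{\rho_t}{|\rho_t|}+\frac{\rho_t\odot\pi}{20}.$$
Hence $\operatorname{ex}(x)\le\varepsilon'/|\rho_t|+|\rho_t|\varepsilon'/10\le1.2\,\varepsilon'$. By (2), except with probability $TNe^{-s\eta^2/2}\le e^{-b}$, we have for all these $t$
$$\operatorname{ex}(p_t)\le1.2\,\varepsilon'+\eta\le2b^{-1}\log N\le\varepsilon.$$
Including Lemma 3.3.1, the total failure probability is $O(b^{-2})\le1/b$. □

**Corollary 3.4.2.** *In the setting of Theorem 3.4.1, repeat the stakes $g_1,\dots,g_T$ periodically. Then, for every game and every initial population, almost surely*
$$\liminf_{n\to\infty}\frac1n\#\{t\le n:\ \operatorname{ex}(p_t)\le\varepsilon\}\ge1-2/b.$$

**Proof.** In each period, the event of Theorem 3.4.1 has conditional probability at least $1-1/b$ given the past. It covers all but a fraction $2e^{-6b}$ of the period. Now apply the strong law of large numbers for bounded martingale differences. □

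**Remark 3.4.3.** Suppose that a mutant draws its label uniformly from $\lceil e^{32b}\rceil$ values. Within one period, a new label coincides with one in use with probability $O(s^2e^{-2b})$. Thus $O(b)$ neutral bits suffice for both results.

## 4. Additional results on the population size

Labels are not needed in this section, and the letter $k$ is defined anew in Sections 4.2 and 4.3.

### 4.1. Average payoff without sharing

The proof below uses the product of the three frequencies in rock–paper–scissors, a classical tool for cyclic competition; cf. [18].

**Theorem 4.1.1.** *For $N\ge4$, there is a game with the following property. Suppose that the algorithm uses uniform mutation with arbitrary rates, no crossover, and*
$$f_t(c,q)=\phi_t\bigl((Ax_q)(c)\bigr),$$
*where each $\phi_t$ is positive, convex and log-concave on $[-1,1]$. Then, for every initial population,*
$$\Pr(\operatorname{ex}(p_t)\le1/10)\le5e^{-t/s}+14s^2/N.$$

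This covers $\phi_t(u)=1+gu$ with $0\le g<1$, $\phi_t(u)=e^{gu}$, and $\phi_t(u)=(2+u)^g$ with $g\ge1$, for any schedule $g=g(t)$.

**Proof.** Choose three special creatures $a_i$, with indices modulo $3$. Let $a_i$ have payoff $1$ against $a_{i-1}$ and against every non-special creature. Let the non-special creatures tie with one another.

Write $x_1,x_2,x_3$ for the special frequencies and $x_o$ for the remaining mass. The average payoff of $a_i$ is $\pi_i=x_o+x_{i-1}-x_{i+1}$. Put $y_i=x_i/(1-x_o)$ and $\Phi=y_1y_2y_3\le1/27$, with $\Phi=0$ if $x_o=1$.

In a $1/10$-equilibrium, we have $x_o\le1/10$ and $x_{i-1}\le x_{i+1}+1/10$ for all $i$. Hence all $x_i\ge1/5$, and $\Phi\ge1/125$.

A selected creature that is special equals $a_i$ with probability $y_i'=y_i\phi_t(\pi_i)/\sum_jy_j\phi_t(\pi_j)$. Since $\frac13\sum_i\pi_i=\sum_iy_i\pi_i=x_o$, log-concavity and convexity give
$$\prod_i\phi_t(\pi_i)\le\phi_t(x_o)^3\le\Bigl(\sum_iy_i\phi_t(\pi_i)\Bigr)^3.$$
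Thus $y_1'y_2'y_3'\le\Phi$.

Let $w(n)=(n-1)(n-2)/n^2$. This is nondecreasing on the integers $1\le n\le s$ and at most $1-1/s$. If $n\ge1$ special creatures are selected, then the new value of $\Phi$ has mean $w(n)y_1'y_2'y_3'\le(1-1/s)\Phi$.

Suppose next that $n'\ge1$ out of $n\ge3$ special creatures escape mutation. They form a uniform random subset, so their value of $\Phi$ has mean $\Phi\,w(n')/w(n)\le\Phi$. In all other cases that value is $0$. A special creature is created by mutation with probability at most $3s/N$. Therefore
$$\mathbb E\Phi(p_t)\le(1-1/s)\bigl(\mathbb E\Phi(p_{t-1})+s/(9N)\bigr).$$
This gives $\mathbb E\Phi(p_t)\le e^{-t/s}/27+s^2/(9N)$, and Markov's inequality completes the proof. □

### 4.2. A lower bound for arbitrary fitness functions

Logarithmic lower bounds on the support of approximate equilibria are known [1,5]. We need a version in which the required creatures come from one small, fixed set. The construction uses a symmetrization in the style of [8].

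**Lemma 4.2.1.** *Let $N$ be sufficiently large and $N^{-1/16}\le\varepsilon\le1/200$. There are a game and a set $I\subset\mathscr C$ of size $k=\Theta(\varepsilon^{-2}\log N)$ such that every $\varepsilon$-equilibrium gives positive weight to more than $k/2$ elements of $I$. Moreover, $4$ divides $k$ and $k\le N^{1/8}\log N$.*

**Proof.** Let $w\ge4$ be the largest power of $2$ not exceeding $1/(7000\varepsilon^2)$. Let $I$ consist of $n=\lfloor\frac14\log_2N\rfloor$ blocks of size $w$, so that $k=nw$.

Evaluate the polynomials of degree at most $3$ over the field with $w$ elements, and apply a nontrivial additive character. This gives a list of $w^4$ vectors in $\{\pm1\}^w$ whose coordinates are uniform and four-wise independent. Form vectors $\xi_j\in\{\pm1\}^I$, $j\in J$, by choosing one vector from the list and placing it on every block, with an arbitrary sign for each block. Then $\#J=2^nw^4\le N^{3/4}$.

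Partition $\mathscr C$ into $I$, $J$ and a nonempty remainder $O$. Let $\bar\xi_j$ be the mean of $\xi_j$. For $i\in I$, $j\in J$ and $o\in O$, put
$$A(j,i)=\tfrac12+\tfrac14(\xi_j(i)-\bar\xi_j),\qquad A(i,o)=A(o,j)=\tfrac12,$$
and let the payoffs within each part be zero.

Let $x$ be an $\varepsilon$-equilibrium with masses $x_I,x_J,x_O$. Testing against $o$ and against the uniform distribution on $I$ gives $x_J\le x_I+2\varepsilon$ and $x_O\le x_J+2\varepsilon$. In particular, $x_I\ge1/4$.

Put $z(i)=x(i)/x_I-1/k$ for $i\in I$. The payoff of $j$ against $x$ is $(x_I-x_O)/2+x_I\langle\xi_j,z\rangle/4$. Hence $\langle\xi_j,z\rangle\le48\varepsilon$ for every $j$.

A linear combination $Y$ of four-wise independent signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$. Let $z_1,\dots,z_n$ be the restrictions of $z$ to the blocks. Choosing the best sign on each block and averaging over the list, we obtain
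$$48\varepsilon\ge\max_j\langle\xi_j,z\rangle\ge\sum_{l=1}^n\frac{\|z_l\|_2}{\sqrt3}\ge\frac{\|z\|_1}{\sqrt{3w}}.$$
Thus $\|z\|_1<1$. The entries of $z$ sum to zero, so fewer than $k/2$ of them can equal $-1/k$. □

**Theorem 4.2.2.** *There is an absolute constant $c_0>0$ such that the following holds for $N$, $\varepsilon$ and the game of Lemma 4.2.1. Suppose that the algorithm uses uniform mutation with arbitrary rates, no crossover, and proportional selection with arbitrary fitness functions. These may be random and may depend upon the game and the history. If $s\le c_0\varepsilon^{-2}\log^2N$, then*
$$\limsup_{t\to\infty}\Pr(\operatorname{ex}(p_t)\le\varepsilon)\le N^{-1/3}.$$

**Proof.** Choose $c_0$ such that $s\le k\log N/32$. Put
$$\Psi(p)=\max\{0,\ \#(I\cap\operatorname{set}(p))-k/4\}.$$
Mutation increases the mean of $\Psi$ by at most $sk/N$, and selection never increases $\Psi$.

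If $\Psi(q_t)>0$, then some element of $I\cap\operatorname{set}(q_t)$ has selection probability at most $4/k$. It is missed with probability at least $(1-4/k)^s\ge e^{-8s/k}\ge N^{-1/4}$. Since $\Psi\le k$, we get
$$\mathbb E\Psi(p_t)\le\bigl(1-N^{-1/4}/k\bigr)\bigl(\mathbb E\Psi(p_{t-1})+sk/N\bigr).$$
Hence $\limsup_t\mathbb E\Psi(p_t)\le sk^2N^{-3/4}$. An $\varepsilon$-equilibrium has $\Psi>k/4$. By Markov's inequality, the upper limit in the theorem is at most $4skN^{-3/4}\le N^{-1/2}\log^3N\le N^{-1/3}$. □

**Remark 4.2.3.** Theorems 4.1.1 and 4.2.2 also hold for regular crossover and multiple-spot mutation with $\mu_0=1$, if $N$ is replaced by $\alpha$ throughout. To see this, let the game depend upon the first letter only. Crossover permutes the first letters, and mutation acts on them as uniform mutation, so both proofs apply.

### 4.3. A fitness function of optimal population size

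Let $k=\lceil16\varepsilon^{-2}\log N\rceil$. Fix independent standard Gumbel variables $G_j(c)$ for $1\le j\le k$ and $c\in\mathscr C$. They form a random hash function which is independent of the game and is never updated.

**Definition 4.3.1** (niche fitness). For nonempty $S\subset\mathscr C$, define successively the winners of $k$ niches by
$$y_j(S)=\operatorname*{arg\,max}_{c\in S}\Bigl(G_j(c)+\frac\varepsilon2\sum_{i<j}A(c,y_i(S))\Bigr).$$
The maximizers are almost surely unique. Put
$$f(c,q)=\#\{j:\ y_j(\operatorname{set}(q))=c\}\big/\#(c,q).$$

Selection then draws a uniformly random term of the sequence of winners. For $S=\mathscr C$, this sequence is the algorithm of [11] in the perturbed-leader form of [12], and statement (2) below is essentially the estimate of [11]. Keeping the perturbations fixed, as in min-wise hashing [4], adds statement (1). This is what allows a small population to accumulate the winners.

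**Lemma 4.3.2.** *Let $y_j^*=y_j(\mathscr C)$, and let $x^*$ be the empirical distribution of $y_1^*,\dots,y_k^*$.*

1. *If $y_1^*,\dots,y_j^*\in S$, then $y_i(S)=y_i^*$ for all $i\le j$.*
2. *$\Pr(\operatorname{ex}(x^*)>\varepsilon/2)\le1/N$.*

**Proof.** Statement (1) follows by induction, since a maximizer over $\mathscr C$ that lies in $S$ is the maximizer over $S$.

For statement (2), let $\Phi_j=\sum_c\exp\bigl(\frac\varepsilon2\sum_{i\le j}A(c,y_i^*)\bigr)$. Given the earlier winners, the law $w$ of $y_j^*$ is proportional to the summands of $\Phi_{j-1}$, by the Gumbel maximum identity. By antisymmetry, the conditional mean of $\Phi_j/\Phi_{j-1}$ is
$$\sum_{c,c'}w(c)w(c')\cosh\bigl(\varepsilon A(c,c')/2\bigr)\le e^{\varepsilon^2/8}.$$
Thus $\mathbb E\Phi_k\le Ne^{k\varepsilon^2/8}$. If $\operatorname{ex}(x^*)>\varepsilon/2$, then $\Phi_k>e^{k\varepsilon^2/4}$. This has probability at most $Ne^{-k\varepsilon^2/8}\le1/N$. □

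**Theorem 4.3.3.** *Suppose that the algorithm uses niche fitness and $(\theta,\gamma)$-admissible mixing, and that*
$$s\ge2k\theta^{-1}\log(2k^3N/\gamma).$$
*Then, for every game, every initial population and every $t\ge1+k\gamma^{-1}\log(kN)$,*
$$\Pr(\operatorname{ex}(p_t)\le\varepsilon)\ge1-4/N.$$
*The probability includes the choice of the $G_j(c)$.*

**Proof.** Condition on the $G_j(c)$. Let $j_t\in\{0,\dots,k\}$ be the largest $j$ such that $q_t$ contains $y_1^*,\dots,y_j^*$, and put $Z_t=k-j_t$.

By Lemma 4.3.2.1, each of $y_1^*,\dots,y_{j_t}^*$ has selection probability at least $1/k$. By Definition 2.2.1.1, the probability that one of them is absent from $q_{t+1}$ is at most $\delta=ke^{-\theta s/(2k)}$. If $Z_t>0$, then $q_{t+1}$ contains $y^*_{j_t+1}$ with probability at least $\gamma$. Hence
$$\mathbb E(Z_{t+1}\mid q_t)\le Z_t-\gamma\min\{Z_t,1\}+(k+1)\delta\le(1-\gamma/k)Z_t+2k\delta.$$
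It follows that
$$\Pr(Z_t>0)\le ke^{-\gamma(t-1)/k}+2k^2\delta/\gamma\le2/N.$$
If $Z_t=0$, then $p_t$ is an independent sample from $x^*$. By (2) and $s\ge k$, its exploitability exceeds $\operatorname{ex}(x^*)+\varepsilon/2$ with probability at most $1/N$. Lemma 4.3.2.2 completes the proof. □

**Corollary 4.3.4** (Critical population size). *Let $N$ be sufficiently large and $N^{-1/16}\le\varepsilon\le1/200$. Consider proportional selection with uniform mutation and no crossover, allowing any mutation rates and randomized fitness functions. The least population size for which one can achieve $\liminf_t\Pr(\operatorname{ex}(p_t)\le\varepsilon)\ge1/2$ in every game is $\Theta(\varepsilon^{-2}\log^2N)$.*

**Proof.** Combine Theorem 4.2.2 with Theorem 4.3.3 for $\theta=1/4$ and $\gamma=1/(2N)$. □

## 5. Conclusion

A population that is polylogarithmic in the number of strategies suffices for approximate coevolutionary optimization in every zero-sum game, without a dominant agent and without an archive. The following explicit settings achieve this.

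1. *Scaled fitness sharing among labeled clones, uniform mutation, no crossover.* For an integer $b\ge\max\{b_0,2\varepsilon^{-1}\log N\}$, take $s=20b^{25}$, $\mu=e^{-20b}/(20b)$ and the stakes (5).
2. *Niche fitness, uniform mutation with $\mu=1/2$, regular crossover with $\chi\le1/2$.* Population size $O(\varepsilon^{-2}\log N\log(N/\varepsilon))$ and $O(\varepsilon^{-2}N\log N\log(N/\varepsilon))$ generations suffice.
3. *Niche fitness, multiple-spot mutation with $\mu=1/(2\ell)$, regular crossover with $\chi\le1/2$.* For binary genomes and $\mu_0=1$, population size $O(\varepsilon^{-2}\ell(\ell\log\ell+\log(1/\varepsilon)))$ and $O(\varepsilon^{-2}\ell(4\ell)^\ell\log(N/\varepsilon))$ generations suffice.

All of these running times are at least exponential in $\ell$, as is unavoidable when a single dominant creature may be hidden among $N$ others. The exponent $25$ has not been optimized.

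Three questions remain open: whether fitness (3) also works with local mutation and crossover; whether it works with a constant stake from every initial population; and what the critical population size is for multiple-spot mutation over a small alphabet.
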